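# CONSTRAINED LINEAR QUADRATIC PROBLEMS WHOSE VALUE FUNCTION IS NOWHERE SMOOTH ON AN OPEN SET

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In discrete time, the value function of a finite-horizon linear quadratic problem with polyhedral constraints is piecewise quadratic. We show that in continuous time it need not be differentiable on any dense open subset of its domain. We give a controllable, time-invariant problem with seven states, identity weights, and lower bounds on some states and inputs. On an open set of strictly feasible initial states, its value function is differentiable exactly where the ratio of two linear forms is irrational. With nine states, corners that are dense in an open set also occur for constraint polytopes having the origin in their interiors. The proof embeds, up to scaling, the iterates of an arbitrary positively homogeneous piecewise linear self-map of an orthant into the optimal arcs issued from an open set.

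## 1. INTRODUCTION

This paper concerns finite-horizon Linear Quadratic (LQ) problems with constant coefficients and polyhedral input and state constraints. Without constraints, the value function is a quadratic form given by the Riccati equation. With constraints and in discrete time, it is quadratic on each of finitely many polyhedra; see Bemporad et al. (2002). Hermosilla and Wolenski (2017) drew attention to the continuous-time case and described its value function by conjugacy. They later extended the characteristic method of Rockafellar and Wolenski (2000) to state constraints; see Hermosilla and Wolenski (2019). These descriptions rest on convexity, and they leave open whether any piecewise smooth structure survives. The least one could hope for is smoothness on a dense open set.

There is evidence for this hope. Brunovský (1980) constructed a regular synthesis for coercive LQ problems with input constraints alone. Explicit continuous-time solutions have been computed region by region; see Sakizlis et al. (2005); Lamakani and Pistikopoulos (2026). Smoothness on a dense open set holds even for broad classes of unconstrained nonlinear problems; see Agrachev (2009); Barilari and Boarotto (2018).

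Several irregular phenomena are also known. Optimal arcs may touch a constraint infinitely often (Robbins, 1980), and optimal costs may fail to be subanalytic (Łojasiewicz and Sussmann, 1985). A singular LQ problem may have a fractal set of chaotic optimal arcs (Zelikin et al., 2017). To our knowledge, no finite-horizon LQ problem with polyhedral constraints was known whose value function is nowhere smooth on an open set.

We exhibit one with identity weights (Theorem 2.1). Its optimal control runs Euclid's algorithm on two linear forms of the initial state, and the value function has a corner exactly where the algorithm terminates. This is a case of a general result (Theorem 2.2), in which Euclid's algorithm is replaced by any positively homogeneous piecewise linear self-map of an orthant. We also obtain an example whose constraints have the origin in their interiors (Corollary 2.1), and a dual value function whose singular set has positive measure (Corollary 2.2).

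Two ideas are borrowed. The first is that heavy discounting allows essentially arbitrary optimal dynamics in discrete time (Boldrin and Montrucchio, 1986). The second is that piecewise affine maps can be obtained from parametric linear programs (Hempel et al., 2015); see also Löfberg (2026) for piecewise affine dynamics in predictive control. Here the horizon is finite and there is no discount. Both the infinitely many stages and the discounting are supplied by the costate of Robbins' chattering arc. The rational–irrational dichotomy recalls the one found by Mather (1990) for twist maps, although the mechanism is different.

Section 2 introduces the problems and states the results. Section 3 gives the optimality conditions and the limit problem. The proofs are in Section 4, and Section 5 discusses what remains open.

**1.1. Notation, basic definitions, and preliminaries.** We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms, and $\partial f$ and $f^*$ for the subdifferential and conjugate of a convex function. Inequalities between vectors are componentwise. A convex function that is finite near $\xi$ is differentiable at $\xi$ if and only if it has exactly one subgradient there (Rockafellar, 1970, Theorem 25.1).

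A map on $\mathbb R^d_+$ is *piecewise linear* if $\mathbb R^d_+$ is a finite union of polyhedral cones on each of which the map is linear. Such a map is Lipschitz and positively homogeneous. It is differentiable at an interior point only if it is linear near that point. We denote the $k$-th iterate of $F$ by $F^k$.

Given $e_1,\dots,e_N\in\mathbb R^d$ and $c\in\mathbb R^N$, we call $I\subseteq\{1,\dots,N\}$ a *cell* if some $\pi\in\mathbb R^d$ satisfies $\langle\pi,e_j\rangle\ge c_j$ for all $j$, with equality for $j\in I$. The right-hand sides for which a finite system of linear inequalities is solvable form a closed set. This gives the following.

**Lemma 1.1.** *There is $\varepsilon_0>0$ such that $I$ is a cell whenever some $\pi$ satisfies $\langle\pi,e_j\rangle\ge c_j-\varepsilon_0$ for all $j$ and $\langle\pi,e_j\rangle\le c_j+\varepsilon_0$ for $j\in I$.*

## 2. LQ PROBLEMS AND PIECEWISE LINEAR MAPS

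**2.1. LQ problem.** Let $A$ and $B$ be constant matrices, and let $\mathbf X$ and $\mathbf U$ be polyhedra.

**Problem 2.1** (LQ problem). *Given $\tau\in[0,1]$ and $\xi\in\mathbf X$, minimize*

$$J(x,\mathbf u)=\frac12\int_\tau^1\big(|x|^2+|\mathbf u|^2\big)\,dt+\frac12|x(1)|^2$$

*over absolutely continuous $x$ and square integrable $\mathbf u$, subject to $x(\tau)=\xi$ and*

$$\dot x=Ax+B\mathbf u,\quad \mathbf u(t)\in\mathbf U\ \text{ a.e.},\qquad x(t)\in\mathbf X\ \text{ for all }t. \tag{1}$$

This is the problem of Hermosilla and Wolenski (2017) with $T=1$ and $P$, $Q$, $R$ identity matrices. Its value $\vartheta_\tau(\xi)$ is convex in $\xi$. Whenever the value is finite, there is a unique optimal process $(x,\mathbf u)$.

**2.2. Piecewise linear maps.** Let $E=(e_{ij})$ and $\Phi$ be nonnegative $d\times N$ matrices, with columns $e_j\neq0$ and $f_j$, and let $c_1,\dots,c_N>0$.

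**Hypothesis 1.**

1. *$e_1,\dots,e_d$ is the canonical basis, and $c_1=\dots=c_d=1$.*
2. *$c_j\le|e_j|_1+e_{ij}$ whenever $e_{ij}>0$.*
3. *For each cell $I$, the vectors $e_j$, $j\in I$, are linearly independent.*

For $z\in\mathbb R^d_+$, consider the linear program

$$\max\{\langle c,m\rangle\mid m\ge0,\ Em=z\}. \tag{2}$$

Its feasible set is nonempty and compact. By duality, a feasible $m$ is optimal if and only if its support is a cell, and all solutions are supported in a common cell. Hence there is a unique solution $M(z)$. The map $M$ is piecewise linear, and we set $F=\Phi M$.

**Proposition 2.1.** *Every piecewise linear map $F:\mathbb R^d_+\to\mathbb R^d_+$ arises in this way from data satisfying Hypothesis 1.*

The basic example is

$$E=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix},\qquad \Phi=\begin{pmatrix}0&0&1\\1&1&0\end{pmatrix},\qquad c=(1,1,3). \tag{3}$$

Its maximal cells are $\{1,3\}$ and $\{2,3\}$, so Hypothesis 1 holds and

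$$M(z)=\big((z_1-z_2)_+,\,(z_2-z_1)_+,\,\min\{z_1,z_2\}\big),\qquad F(z)=\big(\min\{z_1,z_2\},\,|z_1-z_2|\big).$$

Thus $F$ is one step of the subtractive Euclidean algorithm.

**2.3. The associated LQ problem.** Fix $\rho>0$. We write the state as $x=(1+y,\dot y,\ddot y,a,b)\in\mathbb R^3\times\mathbb R^d\times\mathbb R^d$ and the input as $\mathbf u=(u,v,w)\in\mathbb R\times\mathbb R^N\times\mathbb R^d$.

**Problem 2.2.** *Solve Problem 2.1 for the linear plant*

$$\dddot y=u+\langle c,v\rangle-\sum_iw_i,\qquad \dot a=-Ev+\rho w,\qquad \dot b=\rho\,\Phi v-w, \tag{4}$$

*with $\mathbf X=\{y\ge0,\ a\ge0,\ b\ge0\}$ and $\mathbf U=\{v\ge0,\ w\ge0\}$.*

For small $\rho$, the range of $B$ contains all directions $(\ddot y,a,b)$, so the plant is controllable. It has equilibria in $\operatorname{int}(\mathbf X)$ with zero input, so both hypotheses of Hermosilla and Wolenski (2017) hold.

One may regard $a$ and $b$ as stocks of fuel. Burning $a$ saves effort when $u>0$, and burning $b$ saves effort when $u<0$. Each leaves a small residue of the other. Since $u$ will change sign infinitely often, the two stocks will be burnt alternately.

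**2.4. Main results.** For an initial state $\xi$ with stock components $a$ and $b$, put $z(\xi)=a+\rho b$.

**Theorem 2.1.** *Consider Problem 2.2 with the data (3), which has seven states and six inputs. For every sufficiently small $\rho>0$ there is a nonempty open set $\Omega\subseteq\operatorname{int}(\mathbf X)$ such that, for each $\tau\in[0,1/4]$, the function $\vartheta_\tau$ is finite on $\Omega$ and*

$$\vartheta_\tau\text{ is differentiable at }\xi\in\Omega\iff z_1(\xi)/z_2(\xi)\notin\mathbb Q .$$

*In particular, every nonempty open subset of $\Omega$ contains points where $\vartheta_\tau$ is not differentiable.*

We deduce it from the following general statement.

**Theorem 2.2.** *Assume Hypothesis 1. For every sufficiently small $\rho>0$ there is a nonempty open set $\Omega\subseteq\operatorname{int}(\mathbf X)$ such that, for all $\tau\in[0,1/4]$ and $\xi\in\Omega$, Problem 2.2 is feasible and the following hold with $z=z(\xi)$.*

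1. *There are times $\tau<t_1<t_2<\dots<1/2$ at which the optimal arc satisfies $a(t_k)=\rho^{2k}F^k(z)$ and $b(t_k)=0$.*
2. *$\vartheta_\tau$ is differentiable at $\xi$ if and only if $M\circ F^k$ is differentiable at $z$ for every $k\ge0$.*

The position of the constraints relative to the origin is not essential.

**Corollary 2.1.** *There is a controllable instance of Problem 2.1, with nine states and eight inputs, in which $\mathbf X$ and $\mathbf U$ are polytopes having the origin in their interiors, and the points where $\vartheta_0$ is not differentiable are dense in a nonempty open subset of its domain.*

Finally, let $\omega_\tau$ be the value function of the dual problem of Hermosilla and Wolenski (2017, Problem 2.2). In our setting that problem has no state constraints and is not coercive.

**Corollary 2.2.** *In the setting of Theorem 2.1, $\omega_\tau$ is finite and has a Lipschitz gradient. The points having no neighborhood on which $\omega_\tau$ is $C^2$ form a set of positive Lebesgue measure.*

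*Remark 2.1.* A controllable example needs both kinds of constraints. Without state constraints, the optimal control from $\xi$ is feasible from every nearby state. Without input constraints, a perturbation of $\xi\in\operatorname{int}(\mathbf X)$ can be cancelled linearly before the arc meets the boundary. In either case a quadratic touches $\vartheta_\tau$ from above at $\xi$, so $\vartheta_\tau$ is differentiable there.

## 3. OPTIMALITY CONDITIONS AND THE LIMIT PROBLEM

From now on Hypothesis 1 holds and $\rho$ is small. Unless stated otherwise, $C$ denotes constants independent of $\rho$ and of the initial data. Put $\nu=|a|_1+|b|_1$. By (4), along any feasible process $\nu$ is nonincreasing and

$$\int_t^1\big(|v|_1+|w|_1\big)\le C\nu(t). \tag{5}$$

**Lemma 3.1.** *Let $\xi\in\operatorname{int}(\mathbf X)$ have $\dot y,\ddot y>0$, let $(x,\mathbf u)$ be optimal, and let $\eta\in\partial\vartheta_\tau(\xi)$. There are finite nonnegative measures $\mu,\alpha_i,\beta_i$ on $(\tau,1]$, concentrated on the zero sets of $y,a_i,b_i$ respectively, such that the arc defined by*

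$$\lambda(t)=x(1)+\int_t^1(x+A^*\lambda)\,ds-(\mu,0,0,\alpha,\beta)\big((t,1]\big) \tag{6}$$

*satisfies $\lambda(\tau)=\eta$ and, almost everywhere,*

$$\mathbf u+B^*\lambda=(0,\hat v,\hat w),\qquad \hat v,\hat w\ge0,\qquad\langle\hat v,v\rangle=\langle\hat w,w\rangle=0. \tag{7}$$

*The measures can be chosen so that $p(t)=\alpha((t,1])$ and $q(t)=\beta((t,1])$ satisfy*

$$p_i(t),\ q_i(t)\le K(t):=C\Big(\max_{[t,1]}|u|+\nu(t)\Big). \tag{8}$$

We call $p$ and $q$ the *prices*. They are nonnegative and nonincreasing, and each price is constant while the corresponding stock is positive.

*Proof.* The process minimizes $J-\langle\eta,x(\tau)\rangle$ with the initial state free. The zero control from $\xi$ satisfies the state constraints strictly. Apply the convex multiplier rule (Luenberger, 1969, §8.3) to the constraint $(y,a,b)\ge0$ in the space of continuous functions. It gives the measures, which have no mass at $\tau$ because $\xi\in\operatorname{int}(\mathbf X)$. Minimality of the Lagrangian in the initial state and in the input gives $\lambda(\tau)=\eta$ and (7).

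Put $\bar a(t)=a(1)+\int_t^1a$ and $\bar b(t)=b(1)+\int_t^1b$. Their components lie in $[0,2\nu(t)]$. Then $u=-\lambda_3$ is continuous, and

$$\begin{aligned}\hat v_j&=v_j-c_ju+\langle p-\bar a,e_j\rangle-\rho\langle q-\bar b,f_j\rangle,\\ \hat w_i&=w_i+u+(q_i-\bar b_i)-\rho(p_i-\bar a_i).\end{aligned} \tag{9}$$

Replace every price by its minimum with the continuous nonincreasing function $K$. This defines new nonnegative measures, and new $\hat v,\hat w$ through (9).

The new $\hat v_j$ is nonnegative. Indeed, if no $p_i$ with $e_{ij}>0$ has been lowered at time $t$, then $\hat v_j(t)$ has not decreased. If one has, then

$$\hat v_j\ge(e_{ij}-\rho|f_j|_1)K-c_j|u|-2|e_j|_1\nu\ge0$$

for small $\rho$ and a large constant in (8). The same argument applies to $\hat w_i$.

For both sets of prices, (4), (9) and Fubini's theorem give

$$\int\big(\langle\hat v,v\rangle+\langle\hat w,w\rangle\big)dt+\int\langle a,d\alpha\rangle+\int\langle b,d\beta\rangle=\langle p(\tau),a(\tau)\rangle+\langle q(\tau),b(\tau)\rangle+\Gamma,$$

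where $\Gamma$ does not depend on the prices. The left side was zero and is still nonnegative, while the right side has not increased. So the left side is still zero, which is complementarity. Since all initial stocks are positive, $p(\tau)$ and $q(\tau)$ are unchanged, and so is $\lambda(\tau)$. ∎

The first three components of (6) give, in the sense of distributions,

$$\dot u=\ddot y+\lambda_2,\qquad\ddot\lambda_2=1+y-\ddot y-\mu,\qquad\lambda_2(1)=\dot y(1). \tag{10}$$

Let $J_t$ denote the running cost on $[\tau,t]$, and let $(\tilde x,\tilde{\mathbf u})$ be any solution of (4) with $\tilde x(\tau)=\tilde\xi$. Integrating $d\langle\lambda,\tilde x-x\rangle$ yields

$$J_t(\tilde x,\tilde{\mathbf u})-J_t(x,\mathbf u)+\langle\lambda(t),\tilde x(t)-x(t)\rangle-\langle\eta,\tilde\xi-\xi\rangle=J_t(\tilde x-x,\tilde{\mathbf u}-\mathbf u)+\Sigma_t, \tag{11}$$

where

$$\Sigma_t=\int_\tau^t\big(\langle\hat v,\tilde v\rangle+\langle\hat w,\tilde w\rangle\big)ds+\int_{(\tau,t]}\big(\tilde y\,d\mu+\langle\tilde a,d\alpha\rangle+\langle\tilde b,d\beta\rangle\big).$$

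Every term of $\Sigma_t$ is nonnegative if the second process is feasible. For $t=1$ we obtain

$$J(\tilde x,\tilde{\mathbf u})-\vartheta_\tau(\xi)-\langle\eta,\tilde\xi-\xi\rangle=J(\tilde x-x,\tilde{\mathbf u}-\mathbf u)+\Sigma_1. \tag{12}$$

**3.1. Robbins' arc.** At small scales, $y$ is governed by the problem of Robbins (1980): minimize $\int_0^\infty\big(Y+\frac12(Y''')^2\big)ds$ subject to $Y\ge0$. We recall its self-similar solution.

Let $r\in(0,1)$ satisfy $r+1/r=1+\sqrt6$, and put

$$\gamma_0=\frac3{2+5r^2+2r^4},\qquad\gamma_1=-1-(1-r^4)\gamma_0 .$$

Thus $r\approx0.31949$, $\gamma_0\approx1.18521$ and $\gamma_1\approx-2.17286$. Define

$$Y_*(s)=\tfrac1{720}\,s^2(1-s)^2(s^2+\gamma_1s+\gamma_0),\qquad 0\le s\le1.$$

Extend it by $Y_*(1+rs)=r^6Y_*(s)$, with $Y_*=0$ for $s\ge1/(1-r)$. The quadratic factor decreases on $[0,1]$ to $r^4\gamma_0>0$, so $Y_*\ge0$.

The derivatives of orders two, three and four are continuous at $s=1$ if and only if

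$$1+\gamma_1+\gamma_0=r^4\gamma_0,\qquad4+3\gamma_1+2\gamma_0=r^3(\gamma_1-2\gamma_0),\qquad6+3\gamma_1+\gamma_0=r^2(1-2\gamma_1+\gamma_0).$$

The first and third equations follow from the definitions of $\gamma_0$ and $\gamma_1$. The second reduces to $(r^2+r+1)(r^4-2r^3-3r^2-2r+1)=0$, which holds by the choice of $r$. The fifth derivative jumps down at $s=1$, from $(\gamma_1+4)/6$ to $r(\gamma_1-2)/6$.

Put $U_*=Y_*'''$. It follows that $\mu_*=ds-U_*'''$ is a nonnegative measure on $(0,\infty)$. It is concentrated on $\{Y_*=0\}$ and has an atom at $1$.

On $[0,1]$,

$$720\,U_*(s)=120s^3+60(\gamma_1-2)s^2+24(1-2\gamma_1+\gamma_0)s+6(\gamma_1-2\gamma_0).$$

This cubic rises from about $-27.3$ at $0$ to about $3.6$ at $\sigma_+\approx0.476$. It then falls to about $-1.5$ at $\sigma_-\approx0.915$, and rises to about $-0.9$ at $1$. Also $U_*(1+rs)=r^3U_*(s)$. Let

$$H_\pm(s)=\max_{\sigma\ge s}\big(\pm U_*(\sigma)\big),\qquad H=U_*(\sigma_+)=\max U_* .$$

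By this description, we can fix $\delta>0$ such that $3\delta<\min\{\sigma_+,\sigma_--\sigma_+,1-\sigma_-\}$, such that $Y_*''>0$ on $[1-\delta,1+\delta]$, and such that

$$U_*<H_+\text{ on }[0,\sigma_+-\delta]\cup[\sigma_--\delta,1+\delta],\qquad -U_*<H_-\text{ on }[\sigma_+-\delta,\sigma_--\delta], \tag{13}$$

$$H_-(\delta)<H_-(0),\qquad H_-(\sigma_-+\delta)<H_-(\sigma_-), \tag{14}$$

$$H_+(\sigma_++\delta)<H,\qquad H_+(\sigma_--\delta)=r^3H<H/2. \tag{15}$$

## 4. PROOF OF MAIN RESULTS

We begin with two intermediate lemmas. The *scale* of a state with $\ddot y>0$ is the number $\ell>0$ defined by $\ddot y=Y_*''(0)\ell^4$. Let $\mathcal O_\varepsilon$ be the set of such states in $\mathbf X$ with

$$\ell<\varepsilon,\qquad y<\varepsilon\ell^6,\qquad0\le\dot y<\varepsilon\ell^5,\qquad\nu<\varepsilon\ell^4 .$$

Consider a process as in Lemma 3.1 and a time $t\le1/2$ at which $x(t)\in\mathcal O_\varepsilon$, with scale $\ell$. Write $t[s]=t+\ell s$ and $L=(1-t)/\ell$, and put

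$$Y(s)=\ell^{-6}y(t[s]),\qquad U(s)=\ell^{-3}u(t[s]),\qquad0\le s\le L.$$

**Lemma 4.1.** *Along any sequence of such processes and times with $\varepsilon\to0$, we have $\max_{[0,L]}|U-U_*|\to0$, and $Y\to Y_*$ in $C^2$ on bounded intervals. Eventually $Y$ has exactly one zero in $[1-\delta,1+\delta]$, and this zero tends to $1$.*

*Proof.* By (5), $Y'''=U+G$ with $\|G\|_{L^1}\le C\varepsilon$. The cost on $[t,1]$, less the constant $1-t/2$, equals $\ell^7\int_0^L(Y+U^2/2)$ plus nonnegative terms.

Compare with the process having $v=w=0$ and rescaled arc $Y_*+(Y(0)+Y'(0)s)\chi(s)$, where $\chi\ge0$ is a fixed smooth cutoff equal to $1$ near $0$. This process is feasible, and its remaining cost terms are $O(\ell^8)$. Therefore

$$\int_0^L\big(Y+\tfrac12U^2\big)\le\int_0^\infty\big(Y_*+\tfrac12U_*^2\big)+o(1).$$

On the other hand, three integrations by parts show that the difference of these integrals is

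$$\tfrac12\|U-U_*\|_{L^2}^2+\int Y\,d\mu_*-\int U_*G+O(\varepsilon).$$

Hence $\|U-U_*\|_{L^2(0,L)}\to0$, and the local $C^2$ convergence of $Y$ follows. On unit intervals, both $Y$ and $Y'''$ are bounded in $L^1$. Thus $Y$, $Y'$ and $Y''$ are uniformly bounded on $[0,L]$.

Let $\Lambda(s)=\ell^{-2}\lambda_2(t[s])$, and let $\bar\mu$ be the rescaled measure $\mu$. By (10),

$$U'=\ell^2Y''+\Lambda,\qquad\Lambda''=1+\ell^6Y-\ell^4Y''-\bar\mu\le2,\qquad\Lambda(L)=\ell^3Y'(L).$$

Test the first equation against a nonnegative bump function. This shows that every interval of a given length contains a point where $|\Lambda|\le C$, with $C$ depending only on the length.

There is a fixed $s_0>0$ such that eventually $Y''>0$ on $[0,s_0]$. Since $Y(0),Y'(0)\ge0$, we have $Y>0$ on $(0,s_0]$, and so $|\Lambda''|\le2$ there. Hence $\Lambda(0)$ is bounded.

Thus $\Lambda-s^2$ is concave, and $|\Lambda|\le C$ at both endpoints and somewhere in every unit interval. Interpolation between these points bounds $\Lambda$ from below, and extrapolation bounds it from above. So the functions $U$ are uniformly Lipschitz, and their $L^2$ convergence is uniform.

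Finally, $\bar\mu\to\mu_*$ in distributions. Since $\mu_*$ has an atom at $1$, the function $Y$ has a zero tending to $1$. It is the only zero in $[1-\delta,1+\delta]$, where $Y$ is nonnegative and strictly convex. ∎

The next lemma shows that the evolution of the stocks during one bounce is exact.

**Lemma 4.2.** *For every sufficiently small $\rho$ there is $\varepsilon\in(0,1/16)$ such that, in the situation above and with $z=a(t)+\rho b(t)$, the following hold.*

1. *The function $y$ has exactly one zero $t^+$ in $[t[1-\delta],t[1+\delta]]$. The state $x(t^+)$ lies in $\mathcal O_\varepsilon$ and has scale at most $\ell/2$.*

2. *Let $W_0,W_1,W_2$ be the images under $t[\cdot]$ of $[0,\delta]$, $[\sigma_+-\delta,\sigma_++\delta]$ and $[\sigma_--\delta,\sigma_-+\delta]$. Almost everywhere on $[t,t^+]$, we have $v=0$ outside $W_1$ and $w=0$ outside $W_0\cup W_2$. Moreover,*
$$\int_{W_0}w=b(t),\qquad\int_{W_1}v=M(z),\qquad\int_{W_2}w=\rho F(z).$$
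*Hence $a(t^+)=\rho^2F(z)$ and $b(t^+)=0$.*

3. *Let $W=[t',t'']$, where $t'=t[\sigma_+-2\delta]$ and $t''=t[\sigma_++2\delta]$. There is a cell $I$ such that*
$$\hat v_j(\sigma)+\langle p(t')-p(\sigma),e_j\rangle\ge\tfrac12\varepsilon_0H\ell^3\qquad\text{for }j\notin I\text{ and a.e. }\sigma\in W.$$

*Proof.* It suffices to prove that the conclusions eventually hold along any sequence as in Lemma 4.1. We use the time $s$, divide $a,b,z$ by $\ell^4$, and divide $v,w,\hat v,\hat w,p,q,\bar a,\bar b$ by $\ell^3$, keeping the same letters. Then $\bar a,\bar b=o(1)$. By (8) and Lemma 4.1, eventually $p,q\le C$.

We write $\zeta$ for any error bounded by $C\rho+o(1)$ uniformly in $s$. Below, $\zeta$ is compared with finitely many positive constants independent of $\rho$. This determines how small $\rho$ must be.

*Step 1: prices.* For every $s$,

$$\langle p(s),e_j\rangle\ge c_jH_+(s)-\zeta,\qquad q_i(s)\ge H_-(s)-\zeta. \tag{16}$$

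The first inequality is trivial if $H_+(s)=0$. Otherwise choose $\sigma\ge s$ with $U_*(\sigma)=H_+(s)$. By (5), $v_j\le C\sqrt\varepsilon$ on a subset of $[\sigma,\sigma+\sqrt\varepsilon]$ of positive measure. Use $\hat v_j\ge0$ there, together with (9) and the monotonicity of $p$. The second inequality is proved in the same way. Taking $j\le d$ gives $p_i\ge H_+-\zeta$.

By complementarity, for a.e. $s$,

$$v_j(s)>0\Rightarrow\langle p(s),e_j\rangle\le c_jU_*(s)+\zeta,\qquad w_i(s)>0\Rightarrow q_i(s)\le-U_*(s)+\zeta. \tag{17}$$

Combining (13), (16) and (17), we obtain

$$v=0\text{ on }[0,\sigma_+-\delta]\cup[\sigma_--\delta,1+\delta],\qquad w=0\text{ on }[\sigma_+-\delta,\sigma_--\delta]. \tag{18}$$

We also have

$$b_i(s)>0\ \Rightarrow\ q_i(s)\le H_-(s)+\zeta. \tag{19}$$

Indeed, if $b_i>0$ on $[s,L]$, then $q_i(s)=0$. Otherwise $w_i>0$ on a set of positive measure before the next zero of $b_i$. On that set $q_i=q_i(s)$, and (17) applies.

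*Step 2: the stock $b$ is exhausted in $W_0$ and in $W_2$.* By (18), $b$ is nonincreasing on $[0,\sigma_+-\delta]$. If $b_i(\delta)>0$, then $q_i(\delta)=q_i(0)$, and (16) and (19) contradict (14). So $b=0$ and $w=0$ on $[\delta,\sigma_+-\delta]$. The same argument at the times $\sigma_-$ and $\sigma_-+\delta$ gives $b=0$ and $w=0$ on $[\sigma_-+\delta,1+\delta]$.

In particular, $\dot a=-Ev$ on $[\delta,\sigma_--\delta]$. For a.e. $\sigma$ in this interval, $v_j(\sigma)>0$ implies that every $a_i$ with $e_{ij}>0$ is positive on $[\delta,\sigma]$. Hence

$$v_j(\sigma)>0\ \Rightarrow\ \langle p,e_j\rangle\text{ is constant on }[\delta,\sigma]. \tag{20}$$

*Step 3: the stock $a$ is exhausted in $W_1$.* Suppose that $a_i(\sigma_++\delta)>0$. Then $p_i(\sigma_++\delta)=p_i(\sigma_+)\ge H-\zeta>0$, so $a_i$ vanishes at some later time. Before its first such zero, some $v_j$ with $e_{ij}>0$ is positive on a set of positive measure. Choose $\sigma>\sigma_++\delta$ in this set, outside the exceptional null sets. Then $p_i(\sigma)\ge H-\zeta$.

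If $\sigma<\sigma_--\delta$, then (16), (20) and (17) give

$$c_jH-\zeta\le\langle p(\sigma_+),e_j\rangle=\langle p(\sigma),e_j\rangle\le c_jH_+(\sigma_++\delta)+\zeta .$$

If $\sigma\ge\sigma_--\delta$, then (17), the lower bounds on the other prices, and Hypothesis 1 give

$$e_{ij}\,p_i(\sigma)\le\big(c_j-|e_j|_1+e_{ij}\big)H_+(\sigma)+\zeta\le2e_{ij}r^3H+\zeta .$$

Both cases contradict (15). Hence $a=0$ and $v=0$ on $[\sigma_++\delta,\sigma_--\delta]$.

*Step 4: the amounts burnt solve (2).* Let $m$ be the integral of $v$ over $[\sigma_+-\delta,\sigma_++\delta]$. Steps 2 and 3 give $a(\delta)=z$ and $Em=z$. Put

$$\pi=p(\sigma_+-2\delta)/H,\qquad I=\{j\mid\langle\pi,e_j\rangle\le c_j+\varepsilon_0\}.$$

By (16) and Lemma 1.1, $I$ is a cell. By (17) and (20), it contains the support of $m$. Thus $m=M(z)$, which proves assertion 2.

For $j\notin I$ and $|s-\sigma_+|\le2\delta$, formula (9) gives

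$$\hat v_j(s)+\langle H\pi-p(s),e_j\rangle\ge H\langle\pi,e_j\rangle-c_jH-\zeta\ge\varepsilon_0H-\zeta .$$

This proves assertion 3.

*Step 5: the next state.* Return to the original units. At the zero $t^+$ given by Lemma 4.1 we have $y=\dot y=0$, and the scale is $(r+o(1))\ell\in[\ell/4,\ell/2]$. Also $\nu(t^+)\le C\rho^2\nu(t)\le4^{-4}\nu(t)$. Hence $x(t^+)\in\mathcal O_\varepsilon$, which proves assertion 1. ∎

**4.1. Proof of Proposition 2.1.** Choose linear forms $l_k$ whose kernels cut $\mathbb R^d_+$ into closed chambers on each of which $F$ is linear. Let $e_1,\dots,e_N$ generate the extreme rays of the chambers, starting with the canonical basis, and put $f_j=F(e_j)$. Let $\psi=\sum_k|l_k|$ and

$$\varphi(z)=|z|_1+\theta\Big(\sum_{i=1}^dz_i\psi(e_i)-\psi(z)\Big).$$

For small $\theta>0$, the numbers $c_j=\varphi(e_j)$ are positive. They satisfy the first condition of Hypothesis 1, and they satisfy the second strictly.

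Let $I$ be a cell with associated vector $\pi$, and let $z=\sum_{j\in I}e_j$. Since $\varphi$ is linear on each chamber, $\langle\pi,\cdot\rangle\ge\varphi$ on $\mathbb R^d_+$. Evaluating at $z$ gives $\psi(z)\ge\sum_{j\in I}\psi(e_j)$. Therefore no $l_k$ takes both signs on $\{e_j\mid j\in I\}$, and a chamber containing $z$ contains all these vectors.

Now perturb the $c_j$ with $j>d$ slightly. By Lemma 1.1, no new cell appears. Every minimal relation $\sum\theta_je_j=0$ involves an index $j>d$, so we can arrange that $\sum\theta_jc_j\ne0$ for all such relations. Then no cell contains a dependent family, and Hypothesis 1 holds. Since every cell lies in a chamber, $\Phi M=F$. ∎

**4.2. Proof of Theorem 2.1.** We apply Theorem 2.2 to (3). Both linear branches of $F$ belong to $GL_2(\mathbb Z)$.

If $z_1/z_2$ is irrational, no iterate of $z$ lies on the diagonal or on an axis. Every $M\circ F^k$ is then linear near $z$.

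If $z_1/z_2$ is rational, we may assume by homogeneity that $z$ has positive integer entries. Off the diagonal, $F$ preserves this property and decreases $z_1+z_2$. So there is a first $k$ for which $F^k(z)$ lies on the diagonal. Near $z$, the map $F^k$ is linear and invertible, while $M$ is not differentiable at $F^k(z)$. Hence $M\circ F^k$ is not differentiable at $z$. ∎

**4.3. Proof of Theorem 2.2.** Take $\varepsilon$ from Lemma 4.2. Let $\Omega$ be the open set of states in $\mathcal O_\varepsilon$ at which $y$, $\dot y$ and all stocks are positive. The zero control is feasible from $\Omega$, so $\vartheta_\tau$ is finite, continuous and subdifferentiable there.

Fix $\xi\in\Omega$ and multipliers as in Lemma 3.1. Apply Lemma 4.2 repeatedly, with $t_0=\tau$ and $t_{k+1}=t_k^+$. The scales satisfy $\ell_k<2^{-k}\varepsilon$, so $t_k<\tau+4\varepsilon<1/2$ and the procedure never stops. This proves the first assertion.

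By (12), the optimal control depends continuously on $\xi\in\Omega$ in $L^2$. Hence the optimal arc does so uniformly. The uniqueness of $t^+$ then shows, by induction, that each $t_k$ and each $\ell_k$ is continuous in $\xi$.

*Necessity.* Suppose that $\vartheta_\tau$ is differentiable at $\xi$, and fix $k$. Let $W=[t',t'']$ and $I$ be given by Lemma 4.2 at the time $t_k$. Consider the optimal process from $\tilde\xi$ near $\xi$, and put $\tilde z=z(\tilde\xi)$.

By continuity, $W$ lies within the $k$-th stage of that process, contains its window $W_1$, and misses its windows $W_0$ and $W_2$. Therefore

$$\int_W\tilde v=\rho^{2k}M(F^k(\tilde z)),\qquad\tilde a(\sigma)=E\int_\sigma^{t''}\tilde v\quad\text{for }\sigma\in W.$$

By (12), Fubini's theorem and the third assertion of Lemma 4.2,

$$\begin{aligned}\vartheta_\tau(\tilde\xi)-\vartheta_\tau(\xi)-\langle\eta,\tilde\xi-\xi\rangle&\ge\int_W\langle\hat v,\tilde v\rangle\,d\sigma+\int_{(t',t'']}\langle\tilde a,d\alpha\rangle\\&=\sum_j\int_W\big(\hat v_j+\langle p(t')-p(\sigma),e_j\rangle\big)\tilde v_j\,d\sigma\\&\ge\tfrac12\varepsilon_0H\ell_k^3\rho^{2k}\sum_{j\notin I}M_j(F^k(\tilde z)).\end{aligned}$$

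The terms with $j\in I$ were dropped because they are nonnegative.

The left side is $o(|\tilde\xi-\xi|)$. Varying only the component $a$ of $\xi$, we see that for $j\notin I$ the piecewise linear function $M_j\circ F^k$ vanishes to first order at $z$. It therefore vanishes near $z$.

The vectors $e_j$, $j\in I$, are independent, and $EM\circ F^k=F^k$. So, near $z$, the map $M\circ F^k$ is a fixed linear function of $F^k$. Since $F^{k+1}=\Phi M\circ F^k$, induction on $k$ shows that every $M\circ F^k$ is linear near $z$.

*Sufficiency.* Suppose that every $M\circ F^k$ is linear near $z$. Let $\eta$ and $\eta'$ be subgradients at $\xi$, with arcs $\lambda$ and $\lambda'$ from Lemma 3.1. Their first three components agree, because

$$\lambda_3=-u,\qquad\lambda_2=\dot u-\ddot y,\qquad\lambda_1=-\dot\lambda_2-\dot y .$$

Let $\Delta$ be a direction in the stock variables, and fix $k\ge1$. For small $|\theta|$, we construct a process on $[\tau,t_k]$ from $\xi+\theta\Delta$. In each window, multiply each component of $v$ or $w$ by a constant, so that its integral becomes the one prescribed by Lemma 4.2 for the new initial stocks.

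This is possible. The prescribed integrals are affine in $\theta$ and nonnegative, so any that vanishes at $\theta=0$ vanishes identically. Then adjust $u$ so that $y$ is unchanged.

In each window the stocks are monotone and have nonnegative end values. Hence the new process is feasible, and it is affine in $\theta$. The quantity $\Sigma_{t_k}$ is affine in $\theta$, nonnegative, and zero at $\theta=0$, so it vanishes.

Differentiate (11) at $\theta=0$ for both subgradients and subtract. This gives

$$\langle\eta-\eta',\Delta\rangle=\langle\lambda(t_k)-\lambda'(t_k),\Delta_k\rangle,$$

where $\Delta_k$ is the derivative of the new state at $t_k$. Since $F$ is Lipschitz, $|\Delta_k|\le C(C\rho^2)^k|\Delta|\to0$. The arcs $\lambda$ and $\lambda'$ are bounded, so $\langle\eta-\eta',\Delta\rangle=0$. Thus $\eta=\eta'$, and $\vartheta_\tau$ is differentiable at $\xi$. ∎

**4.4. Proof of Corollary 2.1.** Start from Theorem 2.1 with $\tau=0$ and $\rho$ fixed. Let $\Omega'$ be an open ball whose closure lies in $\Omega$. Constants may now depend on these choices.

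On $\Omega'$ the subgradients are bounded, and the optimal arcs are bounded and equicontinuous. So there is $t_*\in(0,1/4)$ such that these arcs stay in $\operatorname{int}(\mathbf X)$ on $[0,2t_*]$. By (6) at $t=0$, the masses of $\mu,\alpha,\beta$ are uniformly bounded. By (6) and (7), so are $\lambda$, $\mathbf u$, $\hat v$ and $\hat w$.

Add two states $g,h$ and two inputs $u_g,u_h$, with

$$\dot g=u_g,\qquad\dot h=-g-u_h .$$

Replace the constraints by

$$g\le1,\quad y\ge2(g-1),\quad a_i,b_i\ge g-1,\qquad\quad u_h\le1,\quad u_g,v_j,w_i\ge u_h-1 .$$

The enlarged plant is controllable. The origin, at which $y=-1$, satisfies all constraints strictly.

For a feasible process of the enlarged problem starting over $\xi\in\Omega'$, put

$$D=\int_0^1(1-u_h)\,dt+\int_{t_*}^{2t_*}(1-g)\,dt\ge0 .$$

Since $-\dot g\le1-u_h$, we have $1-g\le D/t_*$ on $[2t_*,1]$, which carries the measures $\mu,\alpha,\beta$. By (12), the original variables therefore cost at least $\vartheta_0(\xi)-C_1D$, for a constant $C_1$.

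We next construct a reference process for the new variables. Take $h_1\in(C_1+3,C_1+4)$ and a small $t_0\in(0,t_*)$. Set $u_h=1$, $h(1)=h_1$ and $\lambda_h(t)=h_1+\int_t^1h$. Set $g=1$ on $[t_0,1]$. On $[0,t_0]$, solve $\ddot g=g-\lambda_h$ backward, together with the equations for $h$ and $\lambda_h$, from $g(t_0)=1$ and $\dot g(t_0)=0$. For small $t_0$ we have $\lambda_h\ge h_1$, $g\le1$ and $u_g\ge0$.

Let $\lambda_g=-\dot g$ on $[0,t_0]$, and $\lambda_g=(t-t_0)/(1-t_0)$ afterwards. Integrate by parts with $(\lambda_g,\lambda_h)$, as in (12). For any feasible process with the same initial values, marked by tildes, the cost of the new variables exceeds the reference cost by at least

$$\int_0^1(\lambda_h-1)(1-\tilde u_h)+\int_{t_0}^1\lambda_g\tilde u_g+\int_{t_0}^1(\lambda_h-1-\dot\lambda_g)(1-\tilde g)\ \ge\ (h_1-3)D .$$

Here we used $\tilde u_g\ge\tilde u_h-1$, and $0\le\lambda_g\le1$, $\dot\lambda_g\le2$ on $[t_0,1]$.

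The original optimal process, paired with the reference process, is feasible. Since $h_1-3>C_1$, the pair is optimal.

The map $(t_0,h_1)\mapsto(g(0),h(0))$ is continuous, and it is injective by uniqueness of optimal processes. By invariance of domain, its image $\Omega''$ is open. On $\Omega'\times\Omega''$, the new value function is $\vartheta_0(\xi)$ plus a function of $(g(0),h(0))$. Its points of nondifferentiability are therefore dense in this set.

All the optimal processes involved are uniformly bounded. Intersecting the constraint sets with large cubes thus changes nothing on $\Omega'\times\Omega''$. ∎

**4.5. Proof of Corollary 2.2.** The dual running cost is finite, so $\omega_\tau<+\infty$. By Hermosilla and Wolenski (2017, Proposition 2.1 and Corollary 2.1), the convex function $\omega_\tau$ is proper and $\omega_\tau^*=\vartheta_\tau$. Hence $\omega_\tau$ is finite and equals $\vartheta_\tau^*$.

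As a quadratic form in $(\xi,\mathbf u)$, the cost $J$ dominates a positive multiple of $|\xi|^2$. So $\vartheta_\tau$ is strongly convex, and $\nabla\omega_\tau=(\partial\vartheta_\tau)^{-1}$ is Lipschitz. Its range contains $\Omega$.

Let $Z$ be the closed set in the statement. Suppose that $\eta\notin Z$ and $\nabla\omega_\tau(\eta)\in\Omega$. Then $\nabla^2\omega_\tau(\eta)$ is singular, since otherwise the inverse function theorem would make $\vartheta_\tau$ of class $C^2$ on an open subset of $\Omega$. By Sard's theorem, $\nabla\omega_\tau(Z)$ covers almost all of $\Omega$. Lipschitz maps preserve null sets, so $Z$ has positive measure. ∎

## 5. CONCLUSIONS AND FUTURE WORKS

The piecewise smooth description of discrete-time constrained regulators has no general counterpart in continuous time. This remains true if one allows countably many open regions and discards a nowhere dense set of initial states. In the characteristic method, the initial costate can be multivalued on a dense subset of an open set, although the optimal arc is unique and strictly feasible arcs exist. The subdifferential formulation of Hermosilla and Wolenski is thus needed already for polyhedral constraints and identity weights.

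Our examples involve open sets of initial states, but the plants are special, since they rely on a state constraint of order three. We make no claim about generic plants. The admissible values of $\rho$ and the sets $\Omega$ have not been made explicit. We also leave open whether a controllable problem with state constraints alone, or a singular problem with input constraints alone, can have a value function that is nowhere $C^2$ on an open set.
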